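# Attractors of Distributed EM with Faulty Sensors: The Exact Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andrade, Figueiredo, and Xavier studied the *expectation-maximization* (EM) map that estimates a $d$-dimensional parameter from $N$ noisy and possibly faulty sensors. They proved that, with probability tending to one, it has an attractor near the ground truth, to which the *distributed Banach-Picard iteration* (DBPI) converges locally. We ask how many attractors this map has. For $d\ge2$, the answer is $N^{d-2+\kappa}$, up to powers of $\log N$. Here $\kappa=(1-p^\star)\,\mathrm{SNR}/(1+\mathrm{SNR})$, where $1-p^\star$ is the probability of a fault and SNR is the signal-to-noise ratio of a working sensor. The attractors are the non-degenerate local maxima of the likelihood. Thus, although the model is well specified and its likelihood is bounded, more sensors and less noise both create more spurious maxima. We also determine the number of attractors of norm of order $N^a$ and show that the largest one has norm $N^{d-1+\kappa+o(1)}$. The local convergence guarantee of DBPI applies to every one of them.

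**Index Terms**—Distributed EM, Banach-Picard Iteration, Fixed Points, Mixture of Regressions, Spurious Local Maxima.

## I. Introduction

A local convergence theorem says that an iteration reaches an attractor once it comes close enough. How much this says about estimation depends on which other attractors exist. In a well-specified model with a fixed number of parameters, one might expect the unwanted ones to disappear as data accumulate. This paper shows that they multiply in the faulty-sensor model of [1], [2], and finds the rate at which they do. In this section, we state the problem, summarize the results, and relate them to earlier work.

### A. Problem Statement: Counting Attractors

Each of $N$ agents holds a pair $(y_n,h_n)$, with
$$y_n=Z_n h_n^T\mu^\star+W_n,\qquad n=1,\dots,N. \tag{1}$$
The vectors $h_n\sim\mathcal N(0,I_d)$, the noises $W_n\sim\mathcal N(0,v^\star)$, and the unobserved labels $Z_n\sim\mathrm{Bernoulli}(p^\star)$ are all independent. A sensor with $Z_n=0$ is faulty. The ground truth $\theta^\star=(\mu^\star,p^\star,v^\star)$ is a fixed point of the parameter set $\Theta=\mathbb R^d\times(0,1)\times(0,\infty)$, chosen independently of $N$. We assume only that $\mu^\star\neq0$, without which $p^\star$ is not identifiable.

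Let $T_N$ be the EM map of [1], recalled in Section II. An *attractor* is a point $\theta\in\Theta$ such that
$$T_N(\theta)=\theta,\qquad \rho\big(\mathbf J_{T_N}(\theta)\big)<1,$$
where $\rho$ is the spectral radius and $\mathbf J$ the Jacobian. Theorem 3 of [1] shows that, if the Fisher information is non-singular, an attractor exists near $\theta^\star$ with probability tending to one. We study the total number $K_N$ of attractors and their location.

The answer involves the variance of a measurement, $v_0=v^\star+p^\star\|\mu^\star\|^2$, and that of a measurement from a working sensor, $v_1=v^\star+\|\mu^\star\|^2$. With $\mathrm{SNR}=\|\mu^\star\|^2/v^\star$, define
$$\kappa=1-\frac{v_0}{v_1}=(1-p^\star)\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\in(0,1). \tag{2}$$

### B. Contributions and Related Work

For $d\ge2$, we prove the following.

1. Up to powers of $\log N$, the number of attractors is $N^{d-2+\kappa}$.
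2. Up to such factors, $N^{\varphi(a)}$ attractors have $\|\mu\|$ of order $N^a$, for an explicit piecewise linear function $\varphi$.
3. The lower bounds are attained by attractors whose spectral radius tends to zero. Locally, centralized EM converges faster to these than to the attractor near $\theta^\star$.

The classical result of this type is due to Reeds [4]: the number of non-global local maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. That number stays bounded in probability, whereas $K_N$ grows as a power of $N$.

For Gaussian mixtures with unequal variances, spurious maxima have long been known [5], [6]. They arise when a component of very small variance fits a few nearby observations. Améndola, Drton, and Sturmfels [7] used this effect to design samples with arbitrarily many critical points. In (1), both components share one variance, which stays bounded away from zero at all attractors, so this mechanism is absent.

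Jin *et al.* [8] found bad local maxima of the infinite-sample likelihood for mixtures with at least three components. Balanov and Bendory [9] showed that, for univariate mixtures with known common variance, there are none if the weights are estimated. They also showed that sampling can turn a weak saddle into a local maximum. For the symmetric mixture of two regressions with known equal weights, EM converges locally [10] and from a random start [11]. Mei, Bai, and Montanari [12] matched empirical and population critical points on bounded sets, under a non-degeneracy condition. The attractors that we construct leave every bounded set. We know of no earlier determination of the growth rate of the number of local maxima for a mixture of regressions with common variance.

Several ingredients are borrowed. Fixed points of EM are obtained from invariant sets in [7] and [1]. The importance of remote components with vanishing weight goes back to Hartigan [13]. Counting zeros by polynomial approximation is an idea of Yomdin [14]. Complex-analytic zero counting was applied to univariate mixture likelihoods by Polyanskiy and Wu [15].

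### C. Organization of the Paper

Section II reviews the EM map and its distributed implementation. Section III states and proves the results. One lemma, which limits the clustering of attractors, is proved in the appendices.

### D. Notation

We write $\ell=\log N$ and assume throughout that $N$ is large. The letters $C$ and $c$ denote positive constants that may change from one occurrence to the next; subscripted constants are fixed. Constants depend only on $d$, $\theta^\star$, and, where it appears, the exponent $a$. We write $x\asymp y$ if $cy\le x\le Cy$, $x\lesssim y$ if $x\le\ell^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$. *With high probability* (w.h.p.) means on an event whose probability tends to one. The smallest singular value of a matrix is $s_{\min}$, and $\mathbb 1_E$ is the indicator of $E$.

## II. Review of Centralized and Distributed EM

For $\theta=(\mu,p,v)$, let $t_n=h_n^T\mu$, $e_n=y_n-t_n$, and
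$$\Lambda_n=\exp\frac{y_n^2-e_n^2}{2v},\qquad \Delta_n=1-p+p\Lambda_n,\qquad w_n=\frac{\Lambda_n}{\Delta_n},\qquad r_n=pw_n .$$
The *responsibility* $r_n$ is the posterior probability that sensor $n$ works. With $\Gamma=\sum_nr_nh_nh_n^T$, the map $T_N(\theta)=(\mu^+,p^+,v^+)$ is
$$\mu^+=\Gamma^{-1}\sum_n r_ny_nh_n,\qquad p^+=\frac1N\sum_nr_n,\qquad v^+=\frac1N\sum_n\big(r_ne_n^2+(1-r_n)y_n^2\big). \tag{3}$$
Standard EM [2], [16] subtracts $\frac1N(\mu^+-\mu)^T\Gamma(\mu^+-\mu)$ from $v^+$. This changes neither the fixed points nor the Jacobians at them, so our results also hold for standard EM.

In [1], the map is factored as $T_N=g_1\circ g_2$, where $g_2$ forms the sample averages needed in (3) and $g_1$ solves for $\mu^+$. DBPI is then applied to $H=g_2\circ g_1$, which is an average of maps held by the individual agents. For any connected graph and any attractor of $H$, the step size of DBPI can be chosen to give local linear convergence to consensus at that attractor [3]. The map $\theta\mapsto g_2(\theta)$ is a bijection between the fixed points of $T_N$ and those of $H$. By the chain rule, it preserves the non-zero eigenvalues of the Jacobian. Hence, $K_N$ also counts the points covered by the guarantee of [3].

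We will use the missing information principle [16] in the following form.

**Lemma 1.** *At a fixed point, $\mathbf J_{T_N}(\theta)=A^{-1}M$, where*
$$A=\mathrm{diag}\Big(\frac\Gamma v,\ \frac N{p(1-p)},\ \frac N{2v^2}\Big),\qquad M=\sum_nr_n(1-r_n)s_ns_n^T,$$
$$s_n=\Big(\frac{e_nh_n}v,\ \frac1{p(1-p)},\ \frac{e_n^2-y_n^2}{2v^2}\Big).$$
*Its eigenvalues are real and non-negative, and $\theta$ is an attractor if and only if $M\prec A$. The attractors are exactly the stationary points of the log-likelihood $\mathcal L$ with negative definite Hessian.*

*Proof.* The vector $s_n$ is the gradient of $\log(r_n/(1-r_n))$, so $dr_n=r_n(1-r_n)s_n^Td\theta$. At a fixed point, $\sum r_ne_nh_n=0$, and differentiating (3) gives
$$\Gamma\,d\mu^+=\sum e_nh_n\,dr_n,\qquad N\,dp^+=\sum dr_n,\qquad N\,dv^+=\sum(e_n^2-y_n^2)\,dr_n .$$
That is, $A\,d\theta^+=M\,d\theta$. The claims about eigenvalues follow from $A\succ0$ and $M\succeq0$. Finally, $T_N(\theta)=\theta+A^{-1}\nabla\mathcal L(\theta)$ for all $\theta$ (see [1]). Thus the fixed points are the stationary points, and $\nabla^2\mathcal L=M-A$ at them. ∎

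## III. The Number of Attractors

### A. Roadmap

We first explain the exponent informally. Suppose that $p$ is about $1/N$. Then almost all sensors are declared faulty, and the fitted variance is close to $v_0$. A sensor whose measurement is fitted exactly has $\Lambda_n$ close to
$$\lambda_n=\exp\big(y_n^2/(2v_0)\big).$$
If $\lambda_n\gg N$, this sensor has responsibility close to one and sustains $p$ by itself. Working sensors have variance $v_1>v_0$, so about $N^{1-v_0/v_1}=N^\kappa$ of them have this property.

Choose one such sensor and any $d-1$ others, and let $\mu$ interpolate their $d$ measurements. For a fraction of about $1/N$ of these choices, the regressors are so nearly dependent that $\|\mu\|\gg N$. Every other sensor is then fitted so badly that EM ignores it, and $\mu$ barely moves. This suggests $N^\kappa\cdot N^{d-1}/N$ attractors.

Subsection B states the results and Subsection C collects common estimates. Subsection D makes this construction rigorous at every scale of $\|\mu\|$. Subsection E proves the matching upper bound.

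### B. Main Results

**Theorem 1.** *If $d\ge2$, there is a constant $C$ such that, w.h.p.,*
$$(\log N)^{-C}N^{d-2+\kappa}\le K_N\le(\log N)^{C}N^{d-2+\kappa}.$$
*If $d=1$, then $K_N\le(\log N)^C$ w.h.p.*

Theorem 1 follows from a count at each scale. For $R\ge1$, let
$$\Phi_N(R)=R^{d-1}\min\{1,N^\kappa/R\}\,\min\{1,N/R\}^{d-1}.$$
Equivalently, $\Phi_N(N^a)=N^{\varphi(a)}$, with
$$\varphi(a)=\begin{cases}(d-1)a,&0\le a\le\kappa,\\ (d-2)a+\kappa,&\kappa\le a\le1,\\ d-1+\kappa-a,&a\ge1.\end{cases}$$

**Theorem 2.** *Let $d\ge2$ and $0<a<d-1+\kappa$. W.h.p., at least $\ell^{-C}N^{\varphi(a)}$ attractors satisfy*
$$N^a\le\|\mu\|\le2N^a,\quad |Np-1|\le\frac C\ell,\quad|v-v_0|\le\frac1\ell,\quad\rho\big(\mathbf J_{T_N}(\theta)\big)\le\frac C\ell. \tag{4}$$

**Theorem 3.** *Let $d\ge1$. W.h.p., at most $\ell^C$ attractors have $\|\mu\|\le1$ and, simultaneously for all $R\ge1$, at most $\ell^C\Phi_N(R)$ attractors have $R\le\|\mu\|\le2R$.*

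To obtain Theorem 1, take $a=1$ in Theorem 2 and sum Theorem 3 over $R=1,2,4,\dots$. The maximum of $\Phi_N$ is $N^{d-2+\kappa}$ if $d\ge2$, and is $1$ if $d=1$.

*Remark 1.* For $d\ge2$, the largest attractor has $\|\mu\|=N^{d-1+\kappa+o(1)}$ w.h.p., because $\varphi$ changes sign at $d-1+\kappa$. For $d\ge3$, all but a vanishing fraction of the attractors have $\|\mu\|=N^{1+o(1)}$.

*Remark 2.* Comparing the entries of $M$ and $A$ that correspond to $p$ gives $\rho(\mathbf J_{T_N}(\theta))\ge\sum r_n(1-r_n)/(Np(1-p))$. W.h.p., this is bounded away from zero near $\theta^\star$. The attractors in (4) therefore have a smaller spectral radius than the one found in [1].

*Remark 3.* The experiments in [1] use $d=3$, $p^\star=0.7$, $\|\mu^\star\|=1$, and $v^\star$ close to $0.3$ or $0.03$. The corresponding exponents are about $1.23$ and $1.29$. Our results are asymptotic and make no prediction for the value $N=100$ used there.

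### C. Typical Samples and Cells

Suppose the rows of a $k\times k$ matrix $G$ are independent Gaussian vectors, with arbitrary means and covariances $\succeq cI$. Then
$$\mathbb P(|\det G|\le\delta)\le C\delta^{1/k}. \tag{5}$$
Indeed, $|\det G|$ is the product of the distances from each row to the span of the preceding ones. Each distance is at most $\delta^{1/k}$ with probability at most $C\delta^{1/k}$.

Fix a sufficiently large constant $C_0\ge2\sqrt{v_0}$, and let $\mathcal G$ be the event on which the following hold.

- **G1)** $|y_n|\le C_0\sqrt\ell$ and $\|h_n\|\le C_0\sqrt\ell$, for all $n$.
- **G2)** The averages $\frac1N\sum y_n^2$ and $\frac1N\sum y_nh_n$ are within $N^{-1/3}$ of $v_0$ and $p^\star\mu^\star$, respectively.
- **G3)** $|y_n|\ge N^{-2}$ for all $n$, and any $d$ of the vectors $h_n$ have determinant at least $N^{-d(d+1)}$ in modulus.
- **G4)** For every intersection of at most four half-spaces of $\mathbb R^{d+1}$, the fraction of pairs $(y_n,h_n)$ in it is within $N^{-1/3}$ of its probability.

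Then $\mathbb P(\mathcal G)\to1$. For G1 and G3, use a union bound with Gaussian tail and density bounds and (5). For G2, use Chebyshev's inequality. For G4, use the Vapnik-Chervonenkis theorem [17]: over a class of sets of finite VC dimension, the largest deviation of frequency from probability is $O(\sqrt{\ell/N})$ w.h.p.

Set $R_0=(4+8v_0)^{3/2}$ and $L=(20+R_0)C_0\sqrt\ell$. Sensor $n$ is *active* at $\mu$ if $|t_n|\le L$. Under G1, and for $v\le2v_0$, the identity $y_n^2-e_n^2=2y_nt_n-t_n^2$ gives
$$\Lambda_n\le e^{-t_n^2/(5v_0)}\quad\text{and}\quad\Lambda_nt_n^4\le N^{-3},\qquad\text{if $n$ is inactive}. \tag{6}$$
Also under G1,
$$\Lambda_n\le e^{y_n^2/(2v)}\le C\lambda_n,\qquad\text{if }v\ge v_0-1/\ell. \tag{7}$$

For $\nu\ne0$, let $Q_\nu$ be a $d\times d$ matrix whose first column is $\nu$ and whose other columns form an orthonormal basis of $\nu^\perp$. The *cell* with center $\nu$ is
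$$\mathcal C_\nu=\{\nu+Q_\nu z:\ \|z\|_\infty\le\ell^{-2}\}.$$
For large $\nu$, it is a long thin box pointing away from the origin. We say that it contains $\theta$ if it contains $\mu$. Under G1, every $\mu\in\mathcal C_\nu$ satisfies
$$|t_n-h_n^T\nu|\le C\ell^{-2}\big(|h_n^T\nu|+\sqrt\ell\big). \tag{8}$$
Hence, if sensor $n$ is active somewhere in $\mathcal C_\nu$, the following event occurs:
$$E_n(\nu)=\big\{|h_n^T\nu|\le2L,\ |y_n|\le C_0\sqrt\ell\big\}.$$

For a unit vector $u$, let $V(u)=v_1-(u^T\mu^\star)^2\in[v^\star,v_1]$.

**Lemma 2.**

*a) For $|y|\le C_0\sqrt\ell$ and $|\tau|\le\ell^{-1/2}$, the density of $(y_n,h_n^Tu)$ at $(y,\tau)$ is $\asymp e^{-y^2/(2V(u))}$. The same holds conditionally on $Z_n=1$.*

*b) If $\|\nu\|\ge\ell^2$, $0<\beta\le1$, and $V(\nu/\|\nu\|)\le v_0/\beta+C/\ell$, then*
$$\mathbb E\big[\lambda_n^\beta\mathbb 1_{E_n(\nu)}\big]\le C\ell/\|\nu\|.$$

*Proof.* Given $h_n^Tu=\tau$, the law of $y_n$ is $\mathcal N(\tau u^T\mu^\star,V(u))$ if $Z_n=1$, and $\mathcal N(0,v^\star)$ otherwise. Since $|y\tau|\le C_0$ and $v^\star\le V(u)$, a) follows. In b), the product of $e^{\beta y^2/(2v_0)}$ and this density is at most $C$ on the rectangle defining $E_n(\nu)$. That rectangle has area at most $C\ell/\|\nu\|$. ∎

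### D. Proof of Theorem 2

The proof is divided into two lemmas. Lemma 3 shows that certain configurations of $d$ sensors produce attractors, and Lemma 4 shows that there are many such configurations.

Let $R=N^a$, $m=2d+4$, and $\epsilon=\ell^{-d-2}$. Define $\beta\in[1-\kappa,1)$ and levels $B_0,\dots,B_d$ by
$$N^{1-\beta}=\min\{N^\kappa,\ R\ell^{-m-3}\},\qquad B_0^\beta=\max\{1,\ N\ell^2/R\},$$
$$B_1=N\ell,\qquad B_2=\dots=B_d=B_0\ell^m.$$
Since $N\ell^2/R\le N^\beta\ell^{-m-1}$, we have $B_0\le N\ell^{-m-1}$ and $B_2\le N/\ell$.

As $d\ge2$, the function $V$ takes every value in $[v^\star,v_1]$. Choose a unit vector $u_0$ with $V(u_0)=v_0/\beta$. Let $\mathcal V$ be a maximal $1$-separated subset of the spherical cap
$$\big\{\nu:\ \|\nu\|=3R/2,\ \big\|\nu/\|\nu\|-u_0\big\|\le1/\ell\big\}.$$
Then $|\mathcal V|\asymp(R/\ell)^{d-1}$, and $|V(\nu/\|\nu\|)-v_0/\beta|\le C/\ell$ on $\mathcal V$. The cells with centers in $\mathcal V$ lie in $\{R\le\|\mu\|\le2R\}$. They are disjoint, because radial projection onto the sphere sends $\mathcal C_\nu$ to within $C\ell^{-2}$ of $\nu$.

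For $1\le j\le d$, say that sensor $n$ has *type $j$ at $\nu$* if
$$Z_n=1,\qquad0\le y_n-\sqrt{2v_0\log B_j}\le1/\ell,\qquad|y_n-h_n^T\nu|\le\epsilon .$$
In that case, $B_j\le\lambda_n\le2B_j$, $1\le h_n^T\nu\le\ell$, and $E_n(\nu)$ occurs.

Let $S=(n_1,\dots,n_d)$ be a tuple of distinct sensors. Write $\mathbf H_S$ for the matrix with rows $h_{n_j}^T$ and $y_S$ for the vector of the $y_{n_j}$. For $\nu\in\mathcal V$, the pair $(S,\nu)$ is a *candidate* if:

- **i)** $n_j$ has type $j$ at $\nu$, for every $j$;
- **ii)** $\|h_n\|\le\ell$, for $n\in S$;
- **iii)** the determinant of $G=\mathbf H_SQ_\nu$, and every minor of order $d-1$ taken from its last $d-1$ columns, has modulus at least $c_0$.

The constant $c_0$ is chosen in Lemma 4. A candidate is *isolated* if
$$\sum_{n\notin S}\lambda_n\mathbb 1_{E_n(\nu)}\le B_0. \tag{9}$$

**Lemma 3.** *On $\mathcal G$, if $(S,\nu)$ is an isolated candidate, then $\mathcal C_\nu$ contains an attractor satisfying (4).*

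*Proof.* Consider the compact convex set
$$\mathcal B=\Big\{\theta:\ \|\mathbf H_S\mu-y_S\|_\infty\le\epsilon,\ \ \tfrac1{2N}\le p\le\tfrac2N,\ \ |v-v_0|\le\tfrac1\ell\Big\}.$$
The entries of $G$ are at most $\ell$ in modulus, so $\|G^{-1}\|\le C\ell^{d-1}$. For $\theta\in\mathcal B$, write $\mu=\nu+Q_\nu z$. Then $\|Gz\|_\infty\le2\epsilon$, so $\|z\|\le C\ell^{-3}$ and $\mu\in\mathcal C_\nu$. In particular, the interpolant $\mu_S=\mathbf H_S^{-1}y_S$ lies in $\mathcal C_\nu$.

*Step 1: responsibilities.* Let $\theta\in\mathcal B$. For $n\in S$, we have $\Lambda_n\asymp\lambda_n$, and therefore
$$1-r_{n_1}\le C/\ell,\qquad r_{n_j}\asymp B_2/N\le1/\ell\quad(j\ge2). \tag{10}$$
Put $\omega_n=|h_n^T\nu|+\sqrt\ell$. By (8), both $|y_n|$ and $|e_n|$ are at most $C\omega_n$ throughout the cell. Moreover, $r_n\le C\Lambda_n/N$. If $E_n(\nu)$ occurs, then $\omega_n\le C\sqrt\ell$, and we use (7) and (9). Otherwise, $n$ is inactive and $\omega_n\le C|t_n|$, and we use (6). Together, these give
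$$\sum_{n\notin S}r_n\omega_n^4\le C\ell^2B_0/N . \tag{11}$$

*Step 2: invariance.* From (10) and (11),
$$|Np^+-1|\le C/\ell,\qquad\Big|v^+-\frac1N\sum y_n^2\Big|\le C\ell/N .$$
By G2, $p^+$ and $v^+$ thus satisfy the constraints of $\mathcal B$.

To treat $\mu^+$, let $b_n=\mathbf H_S^{-T}h_n=G^{-T}Q_\nu^Th_n$. Then $\|b_n\|\le C\ell^{d-1}\omega_n$, and $b_{n_1},\dots,b_{n_d}$ is the canonical basis. By (10),
$$\tilde\Gamma:=\sum_nr_nb_nb_n^T\succeq c\,(B_2/N)\,I_d. \tag{12}$$
The normal equations for $\mu^+$ can be written as
$$\tilde\Gamma\,(\mathbf H_S\mu^+-y_S)=\sum_{n\notin S}r_n(y_n-h_n^T\mu_S)\,b_n .$$
Using (11) and (12), we obtain
$$\|\mathbf H_S\mu^+-y_S\|\le C\ell^{d+1}B_0/B_2=C\ell^{-d-3}\le\epsilon .$$
Hence $T_N(\mathcal B)\subseteq\mathcal B$, and Brouwer's theorem gives a fixed point $\theta\in\mathcal B$. It satisfies the first three conditions in (4).

*Step 3: spectral radius.* By Lemma 1, the spectral radius at $\theta$ is at most
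$$\mathrm{tr}(A^{-1}M)=\sum_nr_n(1-r_n)\Big[\frac{e_n^2}{v}\,b_n^T\tilde\Gamma^{-1}b_n+\frac1{Np(1-p)}+\frac{(e_n^2-y_n^2)^2}{2Nv^2}\Big].$$
Consider the first term in the bracket. The sensors in $S$ contribute at most $C\epsilon^2$, because $r_nb_n^T\tilde\Gamma^{-1}b_n\le1$. By (11) and (12), the other sensors contribute at most $C\ell^{2d}B_0/B_2=C\ell^{-4}$. By (10) and (11), the second and third terms contribute at most $C/\ell$ and $C\ell^2/N$, respectively. ∎

**Lemma 4.** *If $c_0$ is small enough, then w.h.p. there are at least $\ell^{-C}\Phi_N(R)$ isolated candidates.*

*Proof.* Let $X$ be the number of candidates, and put $\pi_j=NB_j^{-\beta}/R$. From the definitions,
$$\pi_1\approx\min\{1,N^\kappa/R\},\qquad\pi_j\approx\min\{1,N/R\}\quad(j\ge2). \tag{13}$$

*Step 1: mean.* By Lemma 2 a), a sensor has type $j$ at $\nu$ with probability $\asymp B_j^{-\beta}\epsilon/(\ell R)\approx\pi_j/N$.

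Condition on the values $(Z_n,y_n,h_n^T\nu)$, $n\in S$, and suppose that they satisfy i). The projections of the $h_n$ on $\nu^\perp$ are then independent Gaussian vectors. Their means are $O(\sqrt\ell)$, and their covariances lie between $(v^\star/v_1)I$ and $I$. So ii) holds w.h.p., and (5) applies to each minor in iii).

For $\det G$, condition also on the first row and use it to eliminate the rest of the first column. As $G_{11}\ge1$, it suffices to apply (5) to the remaining block. Thus, for small $c_0$, conditions ii) and iii) hold with conditional probability at least $1/2$. Consequently,
$$\mathbb EX\approx R^{d-1}\pi_1\cdots\pi_d\approx\Phi_N(R). \tag{14}$$

*Step 2: variance.* Pairs with disjoint tuples are independent, so only overlapping tuples contribute to the variance. Fix a candidate $(S,\nu)$ and condition on its sensors. Consider candidates $(S',\nu')$ in which the sensors shared with $S$ occupy a given set $\mathcal J$ of positions, with $|\mathcal J|=i\ge1$. There are at most $C$ ways to fill these positions.

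Let $i'=\min\{i,d-1\}$ and take $i'$ of the shared sensors. By ii) and iii), the matrix formed by their regressors has $s_{\min}\ge\ell^{-C}$. Each of them satisfies $|h_n^T\nu'|\le\ell$. Hence $\nu'$ is within $\ell^C$ of a fixed linear subspace of dimension $d-i'$. Comparing areas on the sphere shows that $\lesssim R^{d-1-i'}$ points of $\mathcal V$ have this property.

For each such $\nu'$, the expected number of ways to fill the other positions with sensors of the right types is $\lesssim\prod_{j\notin\mathcal J}\pi_j$. With (14), this yields
$$\frac{\mathrm{Var}\,X}{(\mathbb EX)^2}\lesssim\frac1{\Phi_N(R)}+\max_{1\le|\mathcal J|\le d-1}\ \prod_{j\in\mathcal J}\frac1{R\pi_j},$$
where the first term accounts for $i=d$. Now $\varphi(a)>0$, and (13) gives $R\pi_j\ge\ell^{-C}\min\{R,N^\kappa\}$. The ratio therefore tends to zero, and $X\ge\mathbb EX/2$ w.h.p.

*Step 3: isolation.* Condition (9) is independent of the sensors in $S$. We apply Markov's inequality, the subadditivity of $x\mapsto x^\beta$, and Lemma 2 b). They show that (9) fails with probability at most
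$$B_0^{-\beta}\,N\,\mathbb E\big[\lambda_1^\beta\mathbb 1_{E_1(\nu)}\big]\le CB_0^{-\beta}N\ell/R\le C/\ell .$$
So the expected number of non-isolated candidates is at most $C\,\mathbb EX/\ell$, and w.h.p. there are at most $\mathbb EX/4$ of them. ∎

For an isolated candidate, the entries of $S$ are exactly the sensors with $\lambda_n\mathbb 1_{E_n(\nu)}>B_0$. Hence at most $d!$ isolated candidates share a center. Since the cells are disjoint, Lemmas 3 and 4 prove Theorem 2. ∎

### E. Proof of Theorem 3

Lemma 5 gives conditions that every attractor must satisfy; they will imply that few cells contain one. Lemma 6 shows that no cell contains many.

**Lemma 5.** *On $\mathcal G$, every attractor has the following properties.*

*a) $c_1\le v\le2v_0$ for a constant $c_1>0$, $\|\mu\|\ge\ell^{-3}$, and*
$$p\le(1+2v_0)\|\mu\|^{-2/3}+N^{-1/3}. \tag{15}$$

*b) At least $d$ sensors are active, and $\|\mu\|\le N^C$. If some sensor is inactive, then $p\le1/2$.*

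*c) If $\|\mu\|\ge\ell^3$, the sum of $\lambda_n$ over the active sensors is at least $cN$.*

*Proof.* a) At a fixed point, $\sum r_ne_nt_n=0$, so (3) gives
$$v=\frac1N\sum y_n^2-\frac1N\sum r_nt_n^2 . \tag{16}$$
Thus both $v$ and $\frac1N\sum r_nt_n^2$ are at most $2v_0$.

The conditional density of $y_n$ given $h_n$ is bounded. By G4, there is therefore a constant $c$ such that, for every $\mu$, at least half of the sensors have $\min\{e_n^2,y_n^2\}\ge c$. By (3), $v\ge c/2=:c_1$.

If $\|\mu\|<\ell^{-3}$, then G1 gives $w_n=1+O(\ell^{-2})$. By G2, it follows that $0=\frac1N\sum w_ne_nh_n=p^\star\mu^\star+O(1/\ell)$, a contradiction.

By G4, for every $\tau>0$,
$$\frac1N\#\{n:|t_n|\le\tau\}\le\frac\tau{\|\mu\|}+N^{-1/3}. \tag{17}$$
Hence $p=\frac1N\sum r_n\le\tau/\|\mu\|+N^{-1/3}+2v_0/\tau^2$. Taking $\tau=\|\mu\|^{1/3}$ gives (15).

b) If $n$ is inactive, then $\|\mu\|\ge R_0$, so $p\le1/2$ by (15). Then $r_n\le\Lambda_n\le N^{-3}$ by (6), and so $(1-r_n)e_n^2>v$. On the other hand, the upper left block of $A-M\succ0$ gives
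$$\sum_nr_n\big(v-(1-r_n)e_n^2\big)h_nh_n^T\succ0 .$$
At least $d$ coefficients in this sum must be positive, and the corresponding sensors are active. Applying G1 and G3 to these sensors gives $\|\mu\|\le N^C$.

c) Here $p\le1/2$ by (15). By (16), (17), and (6),
$$v\ge v_0-N^{-1/3}-L^2\big(L\ell^{-3}+N^{-1/3}\big)-N^{-3}\ge v_0-1/\ell .$$
The equation $p^+=p$ gives $N=\sum w_n\le2\sum\Lambda_n$. The claim follows from (6) and (7). ∎

**Lemma 6.** *W.h.p., every cell $\mathcal C_\nu$ with $\|\nu\|\ge\ell^{-3}$ contains at most $\ell^C$ attractors.*

Lemma 6 is proved in Appendix B. We now deduce the theorem.

By Lemma 5, on $\mathcal G$ all attractors lie in $O(\ell)$ shells $\{R\le\|\mu\|\le2R\}$, with $R=2^j\ell^{-3}$ and $j\ge0$. Each shell is covered by $\lesssim(1+R)^{d-1}$ deterministic cells with centers in the shell. To see this, take radii in geometric progression with ratio $1+c\ell^{-2}$, and directions in a net of mesh $c\ell^{-2}/(1+R)$. By Lemma 6, the shells with $R<\ell^3$ contain $\lesssim1$ attractors in total.

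Now let $R\ge\ell^3$ and $\beta=1-\kappa$, so that $v_0/\beta=v_1$. Suppose that $\mathcal G$ holds and that a cell $\mathcal C_\nu$ of the cover contains an attractor of this shell. By Lemma 5 b), at least $d$ of the events $E_n=E_n(\nu)$ occur. By Lemma 5 c) and subadditivity, $\sum\lambda_n^\beta\mathbb 1_{E_n}\ge cN^\beta$. Therefore,
$$\sum_n\lambda_n^\beta\,\mathbb 1_{E_n}\mathbb 1_{E_n'}\ge cN^\beta, \tag{18}$$
where $E_n'$ is the event that at least $d-1$ of the $E_j$, $j\ne n$, occur.

The event $E_n'$ is independent of sensor $n$ and has probability at most $\min\{1,2LN/R\}^{d-1}$. By Lemma 2 b) and Markov's inequality, the probability of (18) is
$$\lesssim\frac{N^\kappa}R\min\{1,N/R\}^{d-1}.$$
For $R\le N^\kappa$, we use the trivial bound $1$ instead. In both cases, the expected number of cells of the cover that satisfy (18) is $\lesssim\Phi_N(R)$.

By Markov's inequality and a union bound, w.h.p. the actual number is at most $\ell^2$ times this bound in all $O(\ell)$ shells. Lemma 6 then gives the claimed bound for these shells. Any other shell meets at most three of them, and $\Phi_N(R)\asymp\Phi_N(R')$ when $R\asymp R'$. This proves Theorem 3. ∎

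*Remark 4.* By (15), an attractor with $p\ge1/\ell$ has $\|\mu\|\le C\ell^{3/2}$. By Theorem 3, w.h.p. there are at most $\ell^C$ of these. Rejecting limits with $p<1/\ell$ thus discards all but polylogarithmically many attractors and keeps the one near $\theta^\star$. Each agent can apply this test to its own estimate of $p$.

## IV. Conclusion

For $d\ge2$, the attractor whose existence was proved in [1] is one of $N^{d-2+\kappa+o(1)}$, and the local theory of DBPI applies to all of them. The exponent is attained by fixed points that declare essentially one sensor to be working and interpolate $d$ measurements with nearly dependent regressors.

We have not determined the exact power of $\log N$ in Theorem 1, or whether the attractor near $\theta^\star$ is the only one of bounded norm. The results also do not estimate how often a given initialization leads to a spurious attractor.

## Appendix A: Quantitative Non-Degeneracy of the Attractors

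Let $k=d+2$, and let $\xi\in\mathbb R^{N(d+1)}$ denote the whole sample. Define $F(\theta,\xi)=\sum_nf(\theta,y_n,h_n)\in\mathbb R^k$, where, omitting the index $n$,
$$f=\Big(weh,\ \ \frac{\Lambda-1}\Delta,\ \ y^2+r(e^2-y^2)-v\Big).$$
Since $w-1=(1-p)(\Lambda-1)/\Delta$, every fixed point is a zero of $F$. The formula for $F$ makes sense whenever $v$ and all the $\Delta_n$ are non-zero, even if $p\notin(0,1)$.

By Lemma 5, there is a constant $C_1$ such that, on $\mathcal G$ and at every attractor,
$$\Lambda_n,\Delta_n\in[N^{-C_1},N^{C_1}]\ \text{ if $n$ is active},\qquad\Delta_n\ge\tfrac12\ \text{ otherwise}. \tag{19}$$

**Lemma 7.** *W.h.p., every attractor satisfies $s_{\min}(\partial_\theta F)\ge N^{-C}$.*

*Proof.* For a large constant $C_2$, consider the conditions
$$\text{G1},\quad\|\mu\|\le N^{C_2},\quad|p|\le2,\quad c_1/2\le v\le3v_0,\quad\min_n\Delta_n\ge N^{-C_2}. \tag{20}$$
On $\mathcal G$, they hold at every attractor. The derivatives of $f$ are polynomials in the variables, $\Lambda$, $1/\Delta$, and $1/v$, and $\Lambda\le e^{y^2/(2v)}$. Hence, within distance $N^{-C}$ of any pair $(\theta,\xi)$ satisfying (20), all derivatives of $F$ of order at most two are bounded by a fixed power of $N$.

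*Step 1: on $\mathcal G$, every attractor has $s_{\min}(\partial_\xi F)\ge N^{-C}$.*

Let $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^d\times\mathbb R\times\mathbb R$ be a unit vector, and let $\gamma=\|\zeta^T\partial_\xi F\|$. We may assume $\gamma\le1$. At each sample point, the gradient of $\zeta^Tf$ with respect to $(y,h)$ has norm at most $\gamma$.

The operator $e\,\partial_y-h^T\nabla_h$ sends $y$ to $e$, $e$ to $y$, and $h$ to $-h$. It therefore annihilates $y^2-e^2$, and with it $\Lambda$, $\Delta$, $w$, and $r$. Applying it to $\zeta^Tf$ gives
$$\big|w_nt_n\zeta_1^Th_n+2\zeta_3y_ne_n\big|\le N^C\gamma,\qquad\text{for all }n. \tag{21}$$

Choose the sign so that the set $\mathcal W=\{h:\ h^T\mu\ge3\|\mu\|,\ \pm\zeta_1^Th\ge0\}$ has Gaussian measure at least $c$. Counting only faulty sensors, each of the sets
$$[\ell^{-3},2\ell^{-3}]\times\mathcal W,\qquad[-2\ell^{-3},-\ell^{-3}]\times\mathcal W$$
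has probability at least $c\ell^{-3}$. By G4, each contains a sample point.

At both points, $t_n\ge3\ell^{-3}$. Thus $y_ne_n\le-\ell^{-6}$ at the first and $y_ne_n\ge\ell^{-6}$ at the second, while $w_nt_n\zeta_1^Th_n$ has the same weak sign at both. At one of the two points, the terms in (21) cannot cancel. Hence
$$|\zeta_3|\le N^C\gamma,\qquad\text{and then}\qquad|w_nt_n\zeta_1^Th_n|\le N^C\gamma\ \text{ for all }n. \tag{22}$$

It follows that $\psi=we\,\zeta_1^Th+\zeta_2(\Lambda-1)/\Delta$ has gradient of norm at most $N^C\gamma$ at every sample point. Put
$$\chi=\frac\Lambda{v\Delta^2}\big((1-p)e\,\zeta_1^Th+\zeta_2\big).$$
Direct differentiation gives
$$\partial_y\psi=\chi t+w\zeta_1^Th,\qquad\nabla_h\psi+\mu\,\partial_y\psi=\chi y\mu+we\,\zeta_1 . \tag{23}$$
Multiplying the first identity by $w\zeta_1^Th$ and using (22), we get $(w_n\zeta_1^Th_n)^2\le N^C\gamma$. There are $d$ active sensors, and they have $w_n\ge N^{-C}$ by (19). So G1 and G3 give $\|\zeta_1\|\le N^C\sqrt\gamma$.

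Now evaluate the second identity in (23) at an active sensor. Since $|y_n|\ge N^{-2}$ and $\|\mu\|\ge\ell^{-3}$, it gives $|\chi|\le N^C\sqrt\gamma$. By (19), $|\zeta_2|\le N^C\sqrt\gamma$. As $\zeta$ is a unit vector, we conclude that $\gamma\ge N^{-C}$.

*Step 2: at a given $\theta$, the vector $F$ is rarely small.*

Let $\mathcal U$ be the set of pairs $(\theta,\xi)$ that satisfy (20) and $s_{\min}(\partial_\xi F)\ge N^{-C_2}$. By Step 1, we can fix $C_2$ so that, on $\mathcal G$, $(\theta,\xi)\in\mathcal U$ for every $\theta$ within $N^{-C}$ of an attractor. We claim that, for each deterministic $\theta$ and each $\delta>0$,
$$\mathbb P\big((\theta,\xi)\in\mathcal U,\ \|F(\theta,\xi)\|\le\delta\big)\le N^C\delta^k. \tag{24}$$

By the Cauchy-Binet formula, at each point of $\mathcal U$ there is a set $\mathcal I$ of $k$ coordinates of $\xi$ with $|\det\partial_{\mathcal I}F|\ge N^{-C}$. There are at most $N^C$ such sets, so it suffices to treat one of them. Condition on the labels $Z_n$ and on the coordinates outside $\mathcal I$. Given the labels, $\xi$ is Gaussian with covariance $\succeq cI$. Hence the conditional density of $\xi_{\mathcal I}$ is at most $C$.

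Divide $[-N,N]^k$ into equal cubes whose side is a sufficiently large negative power of $N$. Consider a cube containing a point of $\mathcal U$ at which the determinant bound holds. By the bound on second derivatives, any two points $\xi_{\mathcal I},\xi'_{\mathcal I}$ of the cube satisfy
$$\|F(\theta,\xi)-F(\theta,\xi')\|\ge N^{-C}\|\xi_{\mathcal I}-\xi'_{\mathcal I}\| .$$
The part of this cube where $\|F\|\le\delta$ thus has volume at most $N^C\delta^k$. Summing over the at most $N^C$ cubes proves (24).

*Step 3: conclusion.*

Let $\Omega(\delta)$ be the volume of $\{\theta:(\theta,\xi)\in\mathcal U,\ \|F\|\le\delta\}$. Integrating (24) over the range of $\theta$ allowed by (20) gives $\mathbb E\,\Omega(\delta)\le N^C\delta^k$.

Suppose that $\mathcal G$ holds and that some attractor $\theta$ has $\|(\partial_\theta F)\vartheta\|\le\eta$ for a unit vector $\vartheta$. Consider the cylinder
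$$\{\theta+\tau\vartheta+z:\ |\tau|\le\eta,\ z\perp\vartheta,\ \|z\|\le\eta^2\}.$$
If $\eta\le N^{-C}$, its points, paired with $\xi$, lie in $\mathcal U$. By Taylor's theorem, they satisfy $\|F\|\le N^{C_3}\eta^2$ for a constant $C_3$. Hence $\Omega(N^{C_3}\eta^2)\ge c\,\eta^{2k-1}$.

By Markov's inequality, this has probability at most $N^C\eta^{2k}/\eta^{2k-1}=N^C\eta$. None of the constants depends on $\eta$, so taking $\eta$ to be a sufficiently large negative power of $N$ completes the proof. ∎

## Appendix B: Proof of Lemma 6

We work on $\mathcal G$ and on the event of Lemma 7. With $C_1$ as in (19), let
$$q(p)=\max\big\{\min\{p,1-p\},\ N^{-C_1}\big\}.$$
Partition $[0,1]$ into $\lesssim1$ intervals, each of length $\asymp\ell^{-2}q(p)$ for all $p$ in it. Partition $[c_1,2v_0]$ into intervals of length $\asymp\ell^{-2}$. The products of $\mathcal C_\nu$ with one interval of each kind form $\lesssim1$ boxes, which cover all attractors in the cell. It suffices to show that each box contains at most $C\ell^k$ attractors.

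Fix a box containing an attractor $\theta$, and use affine coordinates in which the box is $[-1,1]^k$. Since $\ell^{-3}\le\|\nu\|\le N^C$, the linear part of this change of coordinates and its inverse both have norm at most $N^C$.

*Step 1: $F$ is holomorphic and bounded by $N^C$ on the complex polydisc of radius $4$.*

Let $\theta'$ be a point of the polydisc, and mark its quantities with primes. As in (8),
$$|t_n'-t_n|\le C\ell^{-2}(|t_n|+\sqrt\ell),\qquad|v'-v|\le C\ell^{-2},\qquad|p'-p|\le C\ell^{-2}q(p).$$
The exponent $(2y_nt_n-t_n^2)/(2v)$ that defines $\Lambda_n$ therefore changes by at most $C\ell^{-2}(t_n^2+\ell)$.

If $n$ is inactive at $\theta$, then (6) gives $|\Lambda_n'|\le1/N$. In this case $p\le1/2$, so $|\Delta_n'|\ge1/4$.

If $n$ is active, then $|\Lambda_n'-\Lambda_n|\le C\Lambda_n/\ell$. Observe that
$$\Delta_n\ge\min\{p,1-p\}\max\{1,\Lambda_n\},\qquad\Delta_n\ge\min\{1,\Lambda_n\}\ge N^{-C_1}\max\{1,\Lambda_n\}.$$
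Thus $q(p)\max\{1,\Lambda_n\}\le\Delta_n$, and
$$|\Delta_n'-\Delta_n|\le|p'-p|(1+|\Lambda_n'|)+p|\Lambda_n'-\Lambda_n|\le C\Delta_n/\ell .$$

In both cases, $|\Delta_n'|\ge N^{-C}$ and $|\Lambda_n'|\le N^C$, which proves the claim.

*Step 2: reduction to a polynomial system.*

Let $P$ be the Taylor polynomial of $F$ of total degree $D$ at the center of the box. By Cauchy's estimates, $F-P$ and its first derivatives are at most $N^C(4/5)^D$ on $[-2,2]^k$. The second derivatives of $F$ are at most $N^C$ there.

Let $x$ be an attractor in the box, and let $J$ be the Jacobian of $F$ at $x$ in the new coordinates. By Lemma 7, $\|J^{-1}\|\le N^C$. Hence there is a radius $\delta=N^{-C}$, the same for all attractors in the box, such that
$$\|J^{-1}\mathbf J_F-I\|\le1/4$$
on the closed ball of radius $2\delta$ around $x$. So $F$ is injective on this ball, and the closed balls of radius $\delta$ around distinct attractors are disjoint.

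Take $D=\lceil C\ell\rceil$, with $C$ large enough that $\|J^{-1}P(x)\|\le\delta/2$ and $\|J^{-1}\mathbf J_P-I\|\le1/2$ on the ball of radius $\delta$. Then $x'\mapsto x'-J^{-1}P(x')$ is a contraction of that ball into itself. Its fixed point is a zero of $P$ at which $\mathbf J_P$ is invertible.

By Bézout's theorem [18, Sec. 11.5], a system of $k$ polynomials of degree at most $D$ in $k$ variables has at most $D^k$ zeros with invertible Jacobian. The box therefore contains at most $D^k\le C\ell^k$ attractors. ∎
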